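\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title[History-Adaptive Proximal Point Algorithm]{A History-Adaptive Proximal Point Algorithm: Near-Optimal Guarantees and a Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive accelerated proximal point algorithms use observed iterates to enlarge a parameter $\varphi$ that certifies a residual of order $\dist(x_0,\zero(A))/\varphi$. We ask how large a value can be certified from all past resolvent evaluations when $m$ evaluations remain. For every history and every $m$, we determine the best value $\Phi_m$ over all deterministic methods up to a factor of $4$, in sufficiently high dimension. It is given by a projection and one nonconvex quadratic program over the simplex. For $m=1$, this program gives the best guaranteed residual exactly. We then show that efficient rules face a sharp barrier. On histories of bounded spread, a value of order $\sqrt{m\Phi_m}$ can be certified in polynomial time. Certifying a value of order $m^{1-\theta}\Phi_m^{\theta}$ is NP-hard for every $\theta>1/2$, even if the history is an orbit of the proximal point algorithm.
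\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the monotone inclusion problem
\begin{equation}\label{eq:main}
0\in A(x^*),\qquad x^*\in\mathcal H.
\end{equation}
Here $\mathcal H$ is a real Hilbert space, and $A:\mathcal H\to2^{\mathcal H}$ is a maximally monotone operator whose set of zeros $\zero(A)$ is nonempty. We access $A$ only through its resolvent $J_A=(I+A)^{-1}$. An evaluation at $\tilde x$ produces the point $x=J_A(\tilde x)$ and the \emph{residual} $a=\tilde x-x\in A(x)$. Two standard facts are used throughout \cite{BC}. Every monotone subset of $\mathcal H\times\mathcal H$ extends to a maximally monotone operator, and the resolvents of such operators are exactly the firmly nonexpansive maps on $\mathcal H$.

The basic method for \eqref{eq:main} is the proximal point algorithm (PPA), $x_{k+1}=J_A(x_k)$. Its worst-case residual has order $1/\sqrt k$ \cite{GY}. Halpern's iteration \cite{Halpern}, applied to $2J_A-I$, improves this to
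\begin{equation}\label{eq:halpern}
\norm{a_k}\le \dist(x_0,\zero(A))/k;
\end{equation}
see \cite{Kim,Lieder}. Park and Ryu \cite{PR} proved that no deterministic method has a better dimension-free bound. The symplectic PPA of \cite{YZ} attains the same order with a moving anchor.

Most operators are easier than the worst case, and several methods detect this as they run. The adaptive anchoring rules of \cite{HXDM,SPR} replace $k$ in \eqref{eq:halpern} by a computed number that is at least $k$. Related rules for Lipschitz maps and contractions appear in \cite{BCL,TAT}. The adaptive symplectic PPA (ASPPA) of Zhang \cite{Zhang} guarantees $\norm{a_k}=O(\norm{x_0-x^*}/\varphi_k)$. It measures the monotonicity gap $\inner{a_{k+1}-a_k,x_{k+1}-x_k}$ and converts it into an increase of $\varphi_k$ by solving a scalar quadratic equation. On the negative side, \cite{JSY} observes that past evaluations need not determine the residual of an Anderson-type candidate.

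For convex minimization, the limits of such adaptation are known. Grimmer, Shu and Wang \cite{GSW} call a method \emph{subgame perfect} if its guarantee is the best possible given the oracle answers seen so far. They construct such a method for smooth convex functions, and \cite{GW} treats subgradient and proximal oracles. These methods use function values and solve a convex program at each step. We know of no corresponding result for \eqref{eq:main}.

\subsection{Our Motivations and Contributions}

ASPPA uses one monotonicity gap per step, although $k$ evaluations reveal a $k\times k$ matrix of gaps. What is the largest parameter $\varphi$ that all this information can justify, and can it be computed?

A \emph{history} $h$ consists of a point $x_0$ and pairs $(x_i,a_i)$, $1\le i\le k$, with $k\ge1$ and
\[
g_{ij}:=\inner{a_i-a_j,x_i-x_j}\ge0\quad\text{for all }i,j.
\]
Let $\mathcal A(h)$ be the set of maximally monotone operators that have a zero and satisfy $a_i\in A(x_i)$ for all $i$. An \emph{$m$-step method} is any deterministic procedure that knows $h$, evaluates $J_A$ at $m\ge1$ further adaptively chosen points, and outputs one of the $k+m$ known pairs $(x,a)$. Define
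\begin{align*}
\rho_m(h)&:=\inf_{m\text{-step methods}}\ \sup_{A\in\mathcal A(h)}\norm a,\\
\Phi_m(h)&:=\sup\left\{\varphi\ \middle|\ \begin{array}{l}\text{some $m$-step method ensures}\\ \varphi\norm a\le\dist(x_0,\zero(A))\text{ for all }A\in\mathcal A(h)\end{array}\right\}.
\end{align*}
Thus $\Phi_m(h)$ is the best parameter that any adaptive rule could promise. We compare these values with two explicit quantities. With $\Delta_k$ the unit simplex in $\mathbb R^k$, put
\begin{gather}
\delta_m(h)^2:=\min_{\lambda\in\Delta_k}\sum_{i,j}\lambda_i\lambda_j\Big(\inner{a_i,a_j}+\frac{g_{ij}}{2m}\Big),\label{eq:delta}\\
C(h):=\{u\mid\inner{a_i,x_i-u}\ge0\text{ for all }i\},\qquad R(h):=\dist(x_0,C(h)).\notag
\end{gather}
We omit $h$ when it is clear, and we read $R/\delta_m$ as $+\infty$ if $\delta_m=0$. Our results are the following.

\begin{itemize}
\item For every history and every $m$, if $\dim\mathcal H\ge2k+2m$, then
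\[
\rho_1=\delta_1,\qquad \frac{2}{3\sqrt3}\,\delta_m\le\rho_m\le\delta_m,
\]
and
\[
\max\Big\{m,\frac R{\delta_m}\Big\}\le\Phi_m\le4\max\Big\{m,\frac R{\delta_m}\Big\}.
\]
The main new tool is an extension lemma for monotone sets that preserves a prescribed amount of slack (Lemma \ref{lem:slack}).
\item Algorithm \ref{al} keeps the exact minimax bound \eqref{eq:halpern} at the end of its budget. It is also subgame perfect up to the factor $4$.
\item If the history lies within $O(R)$ of $x_0$, two convex quadratic programs certify a parameter of order $\sqrt{m\Phi_m}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule improves the exponent $1/2$, even on orbits of PPA.
\end{itemize}

Through the correspondence $T=2J_A-I$, all the results also apply to fixed points of nonexpansive maps.

\section{History-Adaptive Proximal Point Algorithm}

For $\lambda\in\Delta_k$, write $\bar x=\sum_i\lambda_ix_i$, $\bar a=\sum_i\lambda_ia_i$, and
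\[
\varepsilon(\lambda):=\frac12\sum_{i,j}\lambda_i\lambda_jg_{ij}=\sum_i\lambda_i\inner{a_i,x_i}-\inner{\bar a,\bar x},
\qquad
f_m(\lambda):=\norm{\bar a}^2+\frac{\varepsilon(\lambda)}m.
\]
Then $\varepsilon\ge0$ on $\Delta_k$ and $\delta_m^2=\min_{\Delta_k}f_m$. Algorithm \ref{al} runs Halpern's iteration for a shifted operator $A-v$ with anchor $z$. It changes $v$ and $z$ whenever the history $h_k$ of its first $k$ evaluations supports a better guarantee.

\medskip
\begin{algorithm}[H]
\caption{History-Adaptive Proximal Point Algorithm}
\label{al}
\textbf{Initialize:} $x_0$, a budget $N$, $\varphi_0=N$, $z=x_0$, $v=a_0=0$, $j=0$.\\
\For{$k=0,1,\dots,N-1$}{
\If{$k\ge1$}{
Set $m=N-k$ and find a minimizer $\lambda$ of $f_m$ for $h_k$.\\
$\varphi_k=\max\{\varphi_{k-1},\,R(h_k)/\delta_m(h_k)\}$.\\
\If{$\varphi_k>\varphi_{k-1}$}{Reset $v=\bar a$, $z=\bar x-2m\bar a$, $j=0$.}
}
$\tilde x_{k+1}=v+\dfrac{j}{j+1}(x_k-a_k+v)+\dfrac1{j+1}z$.\\
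$x_{k+1}=J_A(\tilde x_{k+1})$, \ $a_{k+1}=\tilde x_{k+1}-x_{k+1}$, \ $j\leftarrow j+1$.
}
\textbf{Output:} $(x_N,a_N)$.
\end{algorithm}

\section{Convergence Results of Algorithm \ref{al}}

\subsection{Well-definedness of Algorithm \ref{al}}

A minimizer of $f_m$ exists by compactness. The next lemma shows that $R(h)$ is finite and is the best lower bound on $\dist(x_0,\zero(A))$ that the history provides.

\begin{lemma}\label{lem:C}
For every history, $C(h)$ is nonempty and equals $\bigcup_{A\in\mathcal A(h)}\zero(A)$.
\end{lemma}

\begin{proof}
If $C(h)$ were empty, Farkas' lemma would give $\lambda\in\Delta_k$ with $\bar a=0$ and $\sum_i\lambda_i\inner{a_i,x_i}<0$. This contradicts $\varepsilon(\lambda)\ge0$. Moreover, $u\in C(h)$ exactly when the pairs $(x_i,a_i)$ together with $(u,0)$ form a monotone set, and such a set has a maximal extension.
\end{proof}

\subsection{Last-Iterate Convergence Rate}

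Fix $v,z\in\mathcal H$. Between two resets, Algorithm \ref{al} generates pairs $(\xi_j,b_j+v)$, $j\ge1$, in the graph of $A$ according to
\begin{equation}\label{eq:inner}
(j+1)(\xi_{j+1}+b_{j+1})=j(\xi_j-b_j)+z,\qquad j\ge0.
\end{equation}
Each step costs one evaluation of $J_A$, and $\xi_0,b_0$ play no role. We use the usual Lyapunov function for Halpern's iteration (see, e.g., \cite{PR}):
\[
\E(j):=j^2\norm{b_j}^2+j\inner{b_j,\xi_j-z}.
\]

\begin{lemma}\label{lem:lyap}
The iterates \eqref{eq:inner} satisfy $m\norm{b_m}^2\le\inner{b_m,z-\xi_m}$ for all $m\ge1$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:inner} can be written in the two forms
\begin{align*}
j(\xi_{j+1}-\xi_j)&=z-\xi_{j+1}-(j+1)b_{j+1}-jb_j,\\
(j+1)(\xi_{j+1}-\xi_j)&=z-\xi_j-(j+1)b_{j+1}-jb_j.
\end{align*}
Pair the first with $(j+1)b_{j+1}$ and the second with $jb_j$, and subtract. This gives
\[
\E(j)-\E(j+1)=j(j+1)\inner{b_{j+1}-b_j,\xi_{j+1}-\xi_j}\ge0.
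\]
Hence $\E(m)\le\E(0)=0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $A\in\mathcal A(h)$ and $\lambda\in\Delta_k$. After $m$ steps of \eqref{eq:inner} with $v=\bar a$ and $z=\bar x-2m\bar a$, the residual $a=b_m+v$ satisfies
\[
\norm a^2\le f_m(\lambda).
\]
Moreover, $\rho_m\le\delta_m$ and $\Phi_m\ge\max\{m,R/\delta_m\}$.
\end{theorem}

\begin{proof}
For any $x,a\in\mathcal H$, expansion gives
\begin{equation}\label{eq:transport}
\sum_i\lambda_i\inner{a-a_i,x-x_i}=\inner{a-\bar a,x-\bar x}+\varepsilon(\lambda).
\end{equation}
This is the identity behind the transportation formula of \cite{BSS}. Its left side is nonnegative for $(x,a)=(\xi_m,b_m+v)$. By Lemma \ref{lem:lyap},
\[
m\norm{a-\bar a}^2\le\inner{a-\bar a,\bar x-x}-2m\inner{a-\bar a,\bar a}\le\varepsilon(\lambda)-2m\inner{a-\bar a,\bar a}.
\]
Rearranging yields $\norm a^2\le f_m(\lambda)$. Thus $\rho_m\le\delta_m$, and Lemma \ref{lem:C} gives $\Phi_m\ge R/\delta_m$.

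If we instead take $v=0$ and $z=x_0$, then $m\norm a^2\le\inner{a,x_0-x}\le\inner{a,x_0-x^*}$ for every zero $x^*$. This recovers \eqref{eq:halpern}, so $\Phi_m\ge m$.
\end{proof}

\begin{remark}
Suppose that a history certifies $\varphi\norm{a_k}\le\norm{x_0-x^*}$ for every $A\in\mathcal A(h)$ and every zero $x^*$ of $A$. The bounds of \cite{HXDM,SPR,Zhang} have this form. Lemma \ref{lem:C} then gives $\varphi\le R/\norm{a_k}\le R/\delta_m$.

The last ratio can be infinitely larger. Five steps of PPA for $A(x)=\mathrm ix$ on $\mathbb C=\mathbb R^2$, started at $1$, give nonzero residuals with $g_{ij}=0$ and $a_1+4a_5=0$. Hence $\delta_1=0$, and one more evaluation finds an exact zero of every operator that agrees with these five answers.
\end{remark}

\subsection{Lower Bounds for Every History}

To show that Theorem \ref{thm:upper} is nearly optimal, we must extend an arbitrary history to a hard operator. The first task is to assign a point to every small residual. The assignment has to be monotone and to leave a positive gap to each observed pair.

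\begin{lemma}\label{lem:slack}
Let $h$ be a history in a finite-dimensional space $W$, let $\hat x\in C(h)$, and let $0<r<\frac2{3\sqrt3}\delta_m$. There is a monotone map $B:\{u\in W\mid\norm u\le r\}\to W$ such that, for all such $u$ and all $i$,
\[
\inner{B(u)-x_i,u-a_i}\ge mr^2,\qquad\inner{B(u)-\hat x,u}\ge-2mr^2.
\]
\end{lemma}

\begin{proof}
Put $\delta=\frac{3\sqrt3}2r<\delta_m$ and $d=\dim W$.

Step 1: Reduce to finitely many $u$. Fix $\beta>\max\{\sqrt d\,r,\norm{a_1},\dots,\norm{a_k}\}$. Add to the history the $2d$ pairs $(\kappa b,\beta b)$, where $b$ runs over an orthonormal basis of $W$ and its negatives. As $\kappa\to\infty$, the gap between an added pair and any other pair tends to $+\infty$, and so does its gap to $(\hat x,0)$. For large $\kappa$ we therefore obtain a history $h'$ with $\hat x\in C(h')$.

We also have $\delta_m(h')\ge\delta$ for large $\kappa$. Otherwise, take a limit point of weights with $f_m<\delta^2$ as $\kappa\to\infty$. Since the new gaps diverge, this limit is supported either on a single added pair or on the original pairs. The first case gives $\beta\le\delta$ and the second gives $\delta_m(h)\le\delta$. Both are false, because $\beta>\norm{a_1}\ge\delta_m(h)>\delta$.

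Fix such a $\kappa$ and replace $h$ by $h'$. The required inequalities for the added pairs imply
\[
(\beta/\sqrt d-r)\norm{B(u)}\le\kappa(\beta+r).
\]
So each value $B(u)$ is confined to a compact set. All constraints are closed. By Tychonoff's theorem, it suffices to construct $B$ on an arbitrary finite subset $U$ of the ball.

Step 2: Apply Farkas' lemma. Introduce an index $*$ with $(x_*,a_*)=(\hat x,0)$, so that $g_{i*}\ge0$ for all $i$. Set $s_*=-2mr^2$, and $s_i=mr^2$ for $i\ne*$. We must solve the linear system
\[
\inner{B(u)-B(u'),u-u'}\ge0,\qquad\inner{B(u)-x_i,u-a_i}\ge s_i\qquad(u,u'\in U),
\]
where $i$ now includes $*$. Suppose that it is infeasible. Then there are multipliers $c_{uu'}=c_{u'u}\ge0$ and $V_{ui}\ge0$ such that
\begin{gather}
\sum_{u'}c_{uu'}(u-u')+\sum_iV_{ui}(u-a_i)=0\quad\text{for all }u\in U,\label{eq:farkas1}\\
\Sigma:=\sum_{u,i}V_{ui}\inner{x_i,a_i-u}<\sum_{u,i}V_{ui}s_i=mr^2(n-3n_*).\label{eq:farkas2}
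\end{gather}
Here $n=\sum_{u,i}V_{ui}$ and $n_*=\sum_uV_{u*}$.

Regard $c$ as a weighted graph on $U$, and delete the connected components on which $V$ vanishes. Some component remains, since \eqref{eq:farkas2} is strict. Let $L$ be the Laplacian of the remaining graph, and let $S$ be the diagonal matrix with entries $S_u=\sum_iV_{ui}$. For $t>0$, the matrix $L+tS$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Put
\[
G=(L+S)^{-1},\qquad H=(L+\tfrac32S)^{-1}.
\]
Since $L\one=0$ and $V\one=S\one$, we have $GV\one=\one$ and $\frac32HV\one=\one$.

Write $\mathbf u=(u)_u$ and $\mathbf a=(a_i)_i$ as columns with entries in $W$. Then \eqref{eq:farkas1} says $\mathbf u=GV\mathbf a$. The matrix $M=V^\top GV$ is symmetric and satisfies $M\one=V^\top\one$. Consequently,
\begin{equation}\label{eq:Sigma}
\Sigma=\sum_{i,j}M_{ij}\inner{x_i,a_i-a_j}=\frac12\sum_{i,j}M_{ij}g_{ij}.
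\end{equation}

Step 3: Bound $M$ below by products of probability vectors. The identity $G=H+\frac12HSG$ shows first that $G\ge H$ entrywise, and then that $G\ge\frac12HSH$ entrywise. The rows of $P:=\frac32HV$ are probability vectors, and
\begin{equation}\label{eq:MP}
M\ge\tfrac29P^\top SP\quad\text{entrywise}.
\end{equation}

We need two properties of $P$. First, $\one^\top SP=\one^\top V$, so $\sum_uS_uP_{u*}=n_*$. Second, $P\mathbf a=\frac32H(L+S)\mathbf u$, and hence
\[
S^{1/2}P\mathbf a=\tfrac32\big(I-\tfrac12S^{1/2}HS^{1/2}\big)S^{1/2}\mathbf u.
\]
Since $\frac32S\preceq H^{-1}$, the eigenvalues of $S^{1/2}HS^{1/2}$ lie in $[0,2/3]$. Therefore
\begin{equation}\label{eq:means}
\sum_uS_u\norm{(P\mathbf a)_u}^2\le\frac94\sum_uS_u\norm u^2\le\frac94r^2n.
\end{equation}

Step 4: Derive a contradiction. Let $\pi$ be a probability vector on all the indices. Drop the nonnegative terms involving $*$, and use $a_*=0$ and the homogeneity of the quadratic form in \eqref{eq:delta}. We obtain
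\[
\Big\|\sum_i\pi_ia_i\Big\|^2+\frac1{2m}\sum_{i,j}\pi_i\pi_jg_{ij}\ge(1-\pi_*)^2\delta^2\ge(1-2\pi_*)\frac{27}4r^2.
\]
Apply this to each row of $P$. By \eqref{eq:Sigma}--\eqref{eq:means} and $g_{ij}\ge0$,
\[
\Sigma\ge\frac{2m}9\Big[\frac{27}4r^2(n-2n_*)-\frac94r^2n\Big]=mr^2(n-3n_*).
\]
This contradicts \eqref{eq:farkas2}.
\end{proof}

The slack in Lemma \ref{lem:slack} lets us attach a chain of $m$ hidden coordinates to the history. The chain is modeled on the shift operator of \cite{PR}, and we hide it by the resisting oracle technique of \cite{NY}.

\begin{theorem}\label{thm:lower}
Let $h$ be a history of length $k$ with $\delta_m>0$, and let $\dim\mathcal H\ge2k+2m$. Then
\[
\rho_m\ge\frac2{3\sqrt3}\delta_m,\qquad
\Phi_m\le\Big(\frac{27R^2}{4\delta_m^2}+9m^2\Big)^{1/2}\le4\max\Big\{m,\frac R{\delta_m}\Big\}.
\]
If $m=1$, then $\rho_1=\delta_1$.
\end{theorem}

\begin{proof}
Translate so that $x_0=0$, and let $W$ be the span of all $x_i$ and $a_i$. The projection $\hat x$ of $0$ onto $C(h)$ lies in $W$ and has norm $R$. Take $r$ and $B$ as in Lemma \ref{lem:slack}, and put $\tau=\sqrt m\,r$.

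Step 1: Add one coordinate. In $W\times\mathbb R$, consider the point--residual pairs
\[
\big((x_i,0),(a_i,0)\big),\qquad\big((B(u),\tau),(u,-\tau)\big)\ \ (\norm u\le r),\qquad\big((\hat x,3\tau),(0,0)\big).
\]
Each family is monotone. The gaps between different families are
\[
\inner{B(u)-x_i,u-a_i}-\tau^2,\qquad\inner{x_i-\hat x,a_i},\qquad\inner{B(u)-\hat x,u}+2\tau^2,
\]
and all are nonnegative. Let $A_0$ be a maximally monotone extension on $W\times\mathbb R$, and let $T_0=2J_{A_0}-I$.

For $w\in W$, write $J_{A_0}(w,0)=(w-u,s)$, so that the residual is $(u,-s)$. If $\norm u\le r$, compare this pair with the pair of the second family that has the same $u$. Monotonicity gives $-(s-\tau)^2\ge0$, so $s=\tau$. Thus, for every $w\in W$,
\begin{equation}\label{eq:dich}
\norm u^2+s^2/m\ge r^2.
\end{equation}

Step 2: Delay the new coordinate. On $W\times\mathbb R^m$, define
\[
T(w,t_1,\dots,t_m)=\big(T_0(w,t_m),t_1,\dots,t_{m-1}\big),\qquad F=\tfrac12(I-T).
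\]
The map $T$ is nonexpansive, so $F$ is firmly nonexpansive. By construction,
\[
F(x_i+a_i,0)=(a_i,0),\qquad F(\hat x,3\tau,\dots,3\tau)=0.
\]
If $t_m=0$, then in the notation of Step 1,
\begin{equation}\label{eq:F}
F(w,t)=\Big(u,\ \frac{t_1}2-s,\ \frac{t_2-t_1}2,\ \dots,\ \frac{t_m-t_{m-1}}2\Big).
\end{equation}
The last $m$ entries sum to $-s$. By the Cauchy--Schwarz inequality and \eqref{eq:dich}, $\norm{F(w,t)}\ge r$ whenever $t_m=0$.

Step 3: Hide the coordinates. For orthonormal $e_1,\dots,e_m\in W^\perp$, let $E(w,t)=w+\sum_lt_le_l$. The map $I-EFE^*$ is firmly nonexpansive on $\mathcal H$. It is therefore the resolvent of a maximally monotone operator $A$. By Step 2, $A\in\mathcal A(h)$ and
\[
\dist(x_0,\zero(A))^2\le R^2+9m\tau^2=R^2+9m^2r^2.
\]

Given an $m$-step method, choose the vectors $e_l$ as it runs. When it makes its $l$th query $y_l$, take a unit vector $e_l$ orthogonal to $W$, to $e_1,\dots,e_{l-1}$, and to $y_1,\dots,y_l$. The dimension assumption permits this. However the later vectors are chosen, $E^*y_l$ has $t_l=\dots=t_m=0$. By \eqref{eq:F}, the answer to $y_l$ depends only on $e_1,\dots,e_l$. Hence all answers agree with the final operator $A$.

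Each new residual has norm at least $r$. The old residuals satisfy $\norm{a_i}\ge\delta_m>r$. It follows that $\rho_m\ge r$ and $\Phi_m^2\le R^2/r^2+9m^2$. Let $r\uparrow\frac2{3\sqrt3}\delta_m$, and note that $27/4+9<16$.

Step 4: Treat $m=1$ exactly. Given the query $y$, define
\[
\psi_i(\lambda)=\inner{\bar a-a_i,y-\bar a-x_i}.
\]
By \eqref{eq:transport}, $\sum_i\lambda_i\psi_i(\lambda)=\varepsilon(\lambda)$. Brouwer's theorem gives a fixed point $\lambda$ of the map $\lambda\mapsto\mathrm{proj}_{\Delta_k}(\lambda-\psi(\lambda))$. At this point, $\psi_i(\lambda)\ge\varepsilon(\lambda)$ for all $i$.

Choose a unit vector $e$ orthogonal to $W$ and $y$, and answer with $a=\bar a+\sqrt{\varepsilon(\lambda)}\,e$ and $x=y-a$. Then
\[
\inner{a-a_i,x-x_i}=\psi_i(\lambda)-\varepsilon(\lambda)\ge0.
\]
By Lemma \ref{lem:C} for the enlarged history, some $A\in\mathcal A(h)$ gives this answer. Since $\norm a^2=f_1(\lambda)\ge\delta_1^2$, we get $\rho_1\ge\delta_1$. Theorem \ref{thm:upper} gives the reverse inequality.
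\end{proof}

When $\delta_m=0$, Theorem \ref{thm:upper} already gives $\rho_m=0$ and $\Phi_m=+\infty$. The bounds announced in the introduction therefore hold for every history.

\begin{corollary}
For $0\le k<N$, Algorithm \ref{al} satisfies
\[
\norm{a_N}\le\dist(x_0,\zero(A))/\varphi_k,\qquad\varphi_k\ge N.
\]
If $\dim\mathcal H\ge2N$ and $1\le k<N$, then also $\varphi_k\ge\frac14\Phi_{N-k}(h_k)$.
\end{corollary}

\begin{proof}
The sequence $\varphi_k$ is nondecreasing. If no reset occurs, the first bound is \eqref{eq:halpern}. Otherwise, apply Theorem \ref{thm:upper} and Lemma \ref{lem:C} at the last reset. The final claim follows from Theorem \ref{thm:lower}, because $\varphi_k\ge\max\{N-k,R(h_k)/\delta_{N-k}(h_k)\}$.
\end{proof}

\begin{remark}
Apply the identity $\rho_1=\delta_1$ to the operator $mA$. It shows that $\delta_m$ is exactly the best residual of $A$ that a single evaluation of $J_{mA}$ can guarantee. After any history, $m$ unit proximal steps thus guarantee at least as much as one step of length $m$, and improve on it by a factor of at most $3\sqrt3/2$.
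\end{remark}

\section{Computational Complexity of the Adaptive Parameter}

The function $f_m$ need not be convex. We now determine how much of $\Phi_m$ can be certified efficiently. In this section $\mathcal H=\ell^2$, histories consist of finitely supported rational vectors, and running time is measured in bit operations. Let $\hat x$ be the projection of $x_0$ onto $C(h)$, and define the \emph{spread}
\[
D:=\max\{R,\norm{x_1-\hat x},\dots,\norm{x_k-\hat x}\}.
\]

\subsection{A Polynomial-Time Rule}

We replace $\varepsilon$ by the nonnegative linear function $\ell(\lambda)=\sum_i\lambda_i\inner{a_i,x_i-\hat x}$, in the spirit of the accuracy certificates of \cite{NOR}.

\begin{theorem}\label{thm:poly}
Suppose that $R>0$. Let $\hat\lambda$ minimize $\ell(\lambda)^2+D^2\norm{\bar a}^2$ over $\Delta_k$, and put $\hat\varphi=\max\{m,R/f_m(\hat\lambda)^{1/2}\}$. Then $\hat\lambda$ and $\hat\varphi^2$ are computable in polynomial time, and
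\[
\frac16\sqrt{\frac RD}\,\sqrt{m\Phi_m}\le\hat\varphi\le\Phi_m.
\]
The guarantee $\hat\varphi$ is attained by $m$ steps of \eqref{eq:inner}.
\end{theorem}

\begin{proof}
Both $\hat x$ and $\hat\lambda$ solve convex quadratic programs with rational data. Such programs can be solved exactly in polynomial time \cite{KTK}. Theorem \ref{thm:upper} and its proof show that \eqref{eq:inner} attains $\hat\varphi$, so $\hat\varphi\le\Phi_m$.

If $m\delta_m\ge R$, then $\Phi_m\le4m$, and the lower bound follows from $\hat\varphi\ge m$. Now assume that $m\delta_m<R$. Since $\varepsilon(\lambda)=\ell(\lambda)-\inner{\bar a,\bar x-\hat x}$, we have
\[
|\varepsilon(\lambda)-\ell(\lambda)|\le D\norm{\bar a}.
\]
A minimizer of $f_m$ therefore satisfies $\norm{\bar a}\le\delta_m$ and $\ell\le m\delta_m^2+D\delta_m\le2D\delta_m$. Hence $\ell^2+D^2\norm{\bar a}^2\le5D^2\delta_m^2$ at $\hat\lambda$. This gives
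\[
f_m(\hat\lambda)\le5\delta_m^2+\frac{\sqrt{10}\,D\delta_m}m\le\frac{9D\delta_m}m.
\]
If $\delta_m=0$, then $\hat\varphi=+\infty$. Otherwise, $\hat\varphi^2\ge\frac{mR}{9D}\cdot\frac R{\delta_m}\ge\frac R{36D}\,m\Phi_m$ by Theorem \ref{thm:lower}.
\end{proof}

\subsection{The Square-Root Barrier}

Call $h$ a \emph{PPA history} if $a_i=x_{i-1}-x_i$ for all $i$. In that case $x_i=J_A(x_{i-1})$ for every $A\in\mathcal A(h)$. When $D\le2R$, Theorem \ref{thm:poly} gives $\hat\varphi\ge\frac19\sqrt{m\Phi_m}$. The exponent cannot be raised.

\begin{theorem}\label{thm:hard}
Fix $\theta\in(1/2,1]$, $c\in(0,1]$ and $m\ge1$. Suppose that a polynomial-time algorithm, given any PPA history with $0<D\le2R$, returns a value $\varphi$ with
\[
c\,m^{1-\theta}\Phi_m^{\theta}\le\varphi\le\Phi_m.
\]
Then $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
The NP-complete problem \textsc{Partition} \cite{Karp} asks whether positive integers $c_1,\dots,c_n$ admit signs $s_j=\pm1$ with $\sum_js_jc_j=0$. Given an instance, let $K$ and $\sigma$ be as in Proposition \ref{prop:gadget}. Choose an integer $\Gamma\ge1$ of polynomial bit length with $c\,\Gamma^{2\theta-1}>4K/\sigma$. Construct the history of that proposition with $\eta=1/(m\Gamma^2)$.

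If a partition exists, then $\Phi_m\ge R/\eta\ge m\Gamma^2$. Thus
\[
\varphi\ge cm\Gamma^{2\theta}>4mK\Gamma/\sigma.
\]
If no partition exists, then $\delta_m\ge\sigma/(m\Gamma)$. Theorem \ref{thm:lower} gives $\varphi\le\Phi_m\le4mK\Gamma/\sigma$. The value of $\varphi$ therefore decides the instance.
\end{proof}

\section{Conclusions}

We determined, up to a factor of $4$, the best guarantee that any history of resolvent evaluations supports, and gave an algorithm that attains it to this accuracy after every step. When all monotonicity gaps are used, the scalar quadratic equation of ASPPA gives way to a quadratic program over the simplex. On histories of bounded spread, an efficient rule certifies the geometric mean of Halpern's value $m$ and the optimal value $\Phi_m$, up to a constant. A better exponent is NP-hard to certify.

We do not claim that the constants in Theorem \ref{thm:lower} are sharp, apart from $\rho_1=\delta_1$. Also, Theorem \ref{thm:hard} concerns rules that must certify a guarantee for a given history. It leaves open whether an efficient method can choose its own queries so that hard histories never arise.

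\appendix
\section{Hard Histories Generated by PPA}

We encode \textsc{Partition} in the pattern of vanishing gaps. Penalizing forbidden pairs by products $\lambda_s\lambda_t$ is an idea that goes back to Motzkin and Straus \cite{MS}. A slowly turning planar orbit makes the encoded pairs part of a PPA history.

\begin{proposition}\label{prop:gadget}
Given positive integers $c_1,\dots,c_n$ with $n\ge2$, one can compute rationals $K\ge1$ and $\sigma\in(0,1]$ in polynomial time with the following property. For every rational $\eta\in(0,1]$, one can construct in polynomial time a PPA history with $1\le R\le K$ and $D\le2R$ such that, for all $m\ge1$:
\begin{itemize}
\item if a partition exists, then $\delta_m\le\eta$;
\item if no partition exists, then $\delta_m^2\ge\sigma^2\eta/m$.
\end{itemize}
\end{proposition}

\begin{proof}
The history has length $k=18n$. Label the times $2,4,\dots,4n$ by the $2n$ symbols $(j,\pm)$, $1\le j\le n$. Call these times, together with $6n$ and $18n$, \emph{marked}. Put $\chi_t=0$ at marked times and $\chi_t=1$ at the other times in $\{1,\dots,k\}$.

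Step 1: Construct a planar orbit. Identify $\mathbb R^2$ with $\mathbb C$ and set
\[
\omega=\frac1{4n},\qquad\zeta=1+\mathrm i\omega,\qquad\nu=1-\frac{\mathrm i\omega}2,\qquad\gamma=\frac{\omega^2}{24k}.
\]
Define $p_0=1$ and $p_t=p_{t-1}/(\zeta+\gamma\chi_t\nu)$. Then
\[
q_t:=p_{t-1}-p_t=\mathrm i\omega p_t+\gamma\chi_t\nu p_t\ne0.
\]
We have $|\nu|\le|\zeta|$ and $|\zeta|^k\le e^{9/32}<4/3$. For $0\le s,t\le k$,
\begin{equation}\label{eq:pert}
p_t/p_s=\zeta^{s-t}(1+\epsilon_{st}),\qquad|\epsilon_{st}|\le(1-\gamma)^{-k}-1\le\omega^2/12.
\end{equation}
In particular $|p_t|^2\ge1/2$. Clearly $|p_t|\le1$.

Let $y_l=\mathrm{Re}(\bar\nu\zeta^l)$. We claim that $y_l\le1-\omega^2/4$ for $0<|l|<k$. Direct computation proves this for $l=\pm1$. The argument $\arctan(\omega/2)+l\arctan\omega$ of $\bar\nu\zeta^l$ has the sign of $l$, and its absolute value is at most $k\omega=9/2<3\pi/2$. If this absolute value is at least $\pi/2$, then $y_l\le0$. Otherwise, the relation $y_{l+1}-y_l=-\omega\,\mathrm{Im}(\bar\nu\zeta^l)$ gives $y_l\le y_1$ for $l>0$ and $y_l\le y_{-1}$ for $l<0$. This proves the claim.

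For distinct $s,t\in\{1,\dots,k\}$, the claim and \eqref{eq:pert} give
\[
\inner{\nu p_s,p_s-p_t}=|p_s|^2\,\mathrm{Re}\big[\bar\nu(1-p_t/p_s)\big]\ge\frac12\Big(\frac{\omega^2}4-\frac{\omega^2}9\Big)\ge\frac{\omega^2}{16}.
\]
Multiplication by $\mathrm i\omega$ is skew, so
\[
\inner{q_s-q_t,p_s-p_t}=\gamma\chi_s\inner{\nu p_s,p_s-p_t}+\gamma\chi_t\inner{\nu p_t,p_t-p_s}.
\]
This planar gap is zero if both times are marked, and is at least $\gamma\omega^2/16$ otherwise. Also $\inner{q_t,p_t}=\gamma\chi_t|p_t|^2$.

By \eqref{eq:pert} and $0\le\omega-\arctan\omega\le\omega^3/3$, we can write $p_t=|p_t|e^{-\mathrm i\alpha_t}$ with $|\alpha_t-t\omega|\le0.03$. Here $t\omega$ lies in $(0,1]$ at labeled times, and equals $3/2$ and $9/2$ at the times $6n$ and $18n$. It follows that $p_{6n}$ and $p_{18n}$ are linearly independent. Moreover, the cone they generate contains $-p_t$ for every labeled $t$.

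Step 2: Encode the instance. Let $e_j$ and $e_{j,\pm}$ be the standard bases of $\mathbb R^n$ and $\mathbb R^{2n}$, and put $b_{j,\pm}=(ne_j-\one,\pm c_j)\in\mathbb R^{n+1}$. If $t$ has label $(j,\pm)$, define vectors of $\mathbb R^{n+1}\times\mathbb R^{2n}$ by
\[
w_t=(0,-e_{j,\mp}),\qquad w_{t-1}=w_t+(b_{j,\pm},\eta e_{j,\pm}).
\]
Let $w_t=0$ for $t=0$ and for $t>4n$. Then $\norm{w_t}\le\beta:=n+2+\max_jc_j$. Let $K$ be the least positive integer with $K^2\gamma\omega^2/16\ge8\beta^2+2$, and note that $K\ge10\beta$. Set
\[
x_t=(Kp_t,w_t),\qquad a_t=x_{t-1}-x_t.
\]

The $w$-components contribute at least $-8\beta^2$ to any gap. Thus $g_{st}\ge2$ if $s\ne t$ and one of the two times is unmarked. Between marked times, $g_{st}=2\eta$ if their labels are $(j,+)$ and $(j,-)$ for the same $j$, and $g_{st}=0$ otherwise. We have therefore constructed a PPA history, and it has polynomial bit length.

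Similarly, $\inner{a_t,x_t}$ is zero at marked times and at least $K^2\gamma/2-2\beta^2\ge0$ at the others. Hence $0\in C(h)$ and $R\le\norm{x_0}=K$. The constraint at time $6n$ gives $R\ge K\sin\alpha_{6n}\ge0.99K\ge1$. Since $0\in C(h)$, we also have $\norm{\hat x}^2\le K^2-R^2\le0.02K^2$. Together with $\norm{x_t}\le1.1K$, this gives $D\le2R$.

Step 3: Suppose that a partition $(s_j)$ exists. Give equal positive weights to the times labeled $(j,s_j)$. By Step 1, we can add nonnegative weights at $6n$ and $18n$ so that $\sum_t\lambda_tp_t=0$. Normalize so that $\lambda\in\Delta_k$. Then $\varepsilon(\lambda)=0$. Since $\sum_jb_{j,s_j}=0$, only the last $2n$ coordinates of $\bar a$ can be nonzero, and $\norm{\bar a}\le\eta$. Hence $\delta_m\le\eta$.

Step 4: Suppose that no partition exists. Let $a_t'$ be $a_t$ with its last $2n$ coordinates deleted, and define
\[
Q(\lambda)=\Big\|\sum_t\lambda_ta_t'\Big\|^2+\sum_{(s,t):\,g_{st}>0}\lambda_s\lambda_t.
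\]
This quadratic form does not depend on $\eta$. Every positive gap is at least $2\eta$, so $f_m\ge(\eta/m)Q$ on $\Delta_k$.

Assume that $Q(\lambda)=0$ for some $\lambda\in\Delta_k$. If the support of $\lambda$ contained an unmarked time $t$, it would equal $\{t\}$, which contradicts $q_t\ne0$. So the support consists of marked times and contains at most one of $(j,+)$ and $(j,-)$ for each $j$. It contains a labeled time, because $p_{6n}$ and $p_{18n}$ are independent.

The first $n$ coordinates of $\sum\lambda_{j,\pm}b_{j,\pm}=0$ now show that $\lambda_{j,+}+\lambda_{j,-}$ has the same positive value for all $j$. The last coordinate then gives a partition, a contradiction. Thus $\min_{\Delta_k}Q>0$.

A rational quadratic program over a polytope has a rational minimizer whose bit length is bounded by a fixed polynomial in the input length \cite{Vavasis}. Hence $\min_{\Delta_k}Q\ge\sigma^2$ for $\sigma=2^{-P}$, where $P$ is a fixed polynomial in the bit length of $(c_1,\dots,c_n)$. This gives $\delta_m^2\ge\sigma^2\eta/m$.
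\end{proof}

\begin{thebibliography}{99}
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BCL} M. Bravo, R. Cominetti and J. Lee, \emph{Minimax-optimal Halpern iterations for Lipschitz maps}, arXiv:2601.15996.
\bibitem{BSS} R. S. Burachik, C. A. Sagastiz\'abal and B. F. Svaiter, \emph{$\varepsilon$-enlargements of maximal monotone operators: theory and applications}, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999.
\bibitem{GSW} B. Grimmer, K. Shu and A. L. Wang, \emph{Beyond minimax optimality: a subgame perfect gradient method}, arXiv:2412.06731.
\bibitem{GW} B. Grimmer and A. L. Wang, \emph{Subgame perfect methods in nonsmooth convex optimization}, preprint, 2025.
\bibitem{GY} G. Gu and J. Yang, \emph{Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems}, SIAM J. Optim. 30 (2020).
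\bibitem{Halpern} B. Halpern, \emph{Fixed points of nonexpanding maps}, Bull. Amer. Math. Soc. 73 (1967).
\bibitem{HXDM} S. He, H.-K. Xu, Q.-L. Dong and N. Mei, \emph{Convergence analysis of the Halpern iteration with adaptive anchoring parameters}, Math. Comp. 93 (2024); arXiv:2505.10807.
\bibitem{JSY} Z. Jia, Y. Shehu and Y. Yao, \emph{Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding}, arXiv:2607.24643.
\bibitem{Karp} R. M. Karp, \emph{Reducibility among combinatorial problems}, in Complexity of Computer Computations, Plenum, 1972.
\bibitem{Kim} D. Kim, \emph{Accelerated proximal point method for maximally monotone operators}, Math. Program. 190 (2021).
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, \emph{The polynomial solvability of convex quadratic programming}, USSR Comput. Math. Math. Phys. 20 (1980).
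\bibitem{Lieder} F. Lieder, \emph{On the convergence rate of the Halpern-iteration}, Optim. Lett. 15 (2021).
\bibitem{MS} T. S. Motzkin and E. G. Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math. 17 (1965).
\bibitem{NOR} A. Nemirovski, S. Onn and U. G. Rothblum, \emph{Accuracy certificates for computational problems with convex structure}, Math. Oper. Res. 35 (2010).
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{PR} J. Park and E. K. Ryu, \emph{Exact optimal accelerated complexity for fixed-point iterations}, ICML, 2022.
\bibitem{SPR} J. J. Suh, J. Park and E. K. Ryu, \emph{Continuous-time analysis of anchor acceleration}, NeurIPS, 2023; arXiv:2304.00771.
\bibitem{TAT} Q. Tran-Dinh, P. N. Anh and H. M. Tien, \emph{Provable parameter-free fixed-point algorithms with linear convergence rates}, arXiv:2608.09022.
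\bibitem{Vavasis} S. A. Vavasis, \emph{Quadratic programming is in NP}, Inform. Process. Lett. 36 (1990).
\bibitem{YZ} Y.-x. Yuan and Y. Zhang, \emph{Symplectic discretization approach for developing new proximal point algorithm}, arXiv:2308.03986.
\bibitem{Zhang} Y. Zhang, \emph{An adaptive symplectic proximal point algorithm: faster convergence and improved numerical performance}, arXiv:2610.02963.
\end{thebibliography}

\end{document}
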